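# DEPTH AND ECONOMY IN MONOTONE HIERARCHIES OF FEATURE DETECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block, Nilsson, and Duda showed by example that a hierarchy of feature detectors can save many connections. We ask whether the saving can be had without the depth. Our machines are feedforward networks with nonnegative weights and arbitrary nondecreasing activation functions. Their task is to decide whether a sketch contains a complete stroke, that is, whether a subgraph of a fixed layered graph with $N$ edges contains a path from end to end.

For every $\varepsilon>0$ we give a $\delta>0$ and an infinite family of such graphs for which $3N$ connections suffice, although every machine of at most $N^\delta$ layers needs $N^{3-\varepsilon}$. The exponent 3 is best possible. This establishes the transitive-closure bottleneck for monotone circuits. As more layers are allowed, the exponent falls to 2 and then to 1. For a version of the task with many responses, we prove a nearly quadratic gap even when each unit may compute any nondecreasing function of any number of inputs.

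## I INTRODUCTION

### A. HIERARCHIES OF FEATURES

In Appendix A of their report, Block, Nilsson, and Duda [1] build three machines for one recognition task and count the connections in each. All of the weights are positive. The cheapest machine is the deepest: it finds lines, pools their equivalent versions, assembles letters, and then assembles words.

That comparison involves only three designs. It leaves open whether some shallow machine, using quite different features, could be equally cheap. To show that a deep hierarchy is necessary, one needs a lower bound that covers every choice of features and weights.

### B. DRAWINGS AND SKETCHES

The same appendix distinguishes a *drawing*, in which each line is made once, from a *sketch*, in which several attempts are superposed. Consider a long row of boxes, and a stroke that crosses each box by one of many permitted segments.

A drawing has one segment in each box. To recognize a stroke it suffices to check that neighboring segments meet, which takes four layers and a linear number of connections.

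A sketch may have many segments in each box, and the question is whether some of them join into a complete stroke. A hierarchy answers this cheaply, each level detecting strokes one box longer than the level below. A shallow machine can instead tabulate which points are joined to which and multiply the tables. This costs nearly the cube of the size of the retina.

### C. EARLIER WORK

The apparent need to multiply tables in order to decide directed reachability in few parallel steps is called the *transitive-closure bottleneck* [2, 3]. Several related lower bounds are known.

- Paterson [4] proved that monotone circuits need cubic size to multiply Boolean matrices. This does not show that a circuit for reachability must multiply them.
- Karchmer and Wigderson [5] proved that monotone circuits of two-input gates for reachability need depth $\Omega(\log^2 N)$. Table multiplication attains this depth.
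- Snir [6] proved the closest analogue of our result. For monotone *arithmetic* circuits that multiply a vector by $t$ dense $n\times n$ matrices, reducing the depth to $o(t)$ raises the size from order $tn^2$ to order $tn^3$. Such a circuit must produce a prescribed polynomial, whereas a recognizer need only reach the right decision.
- Hesse [7] showed that adding shortcut edges cannot always make a graph shallow cheaply. Bernstein et al. [3] conjectured that new vertices would repair this, and the conjecture was refuted in [8]. In that problem the edges are fixed and every gate is an OR. Here the edges are inputs and the gates are far more general. Our theorems concern this different problem and do not reprove theirs.
- Very large trade-offs between size and depth are known for monotone functions constructed for the purpose [9, 10].

To our knowledge, no nearly cubic bound for shallow reachability circuits was known even for AND and OR gates.

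### D. STATEMENT OF THE PROBLEM

We ask how many connections a machine with nonnegative weights and $d$ layers needs in order to recognize strokes in sketches without error. Section II defines the patterns and the machines. Section III gives three organizations and shows that, for suitable patterns, each is nearly optimal in its own range of depths. The lower bounds are proved in the appendices.

## II MATHEMATICAL FORMULATION

### A. THE PATTERNS

Fix integers $q\ge2$, $k\ge1$, and $t\ge2$. There are *columns* $0,1,\dots,t$. Each column contains one *junction* for every word of length $k$ over an alphabet of $q$ letters. For $1\le i\le t$, a *segment* runs from the junction $a_1\cdots a_k$ in column $i-1$ to each junction $a_2\cdots a_{k+1}$ in column $i$. These segments form box $i$.

The retina has one cell for each segment. An *image* is a set of segments, presented as a vector of zeros and ones. We write

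$$n=q^k,\qquad N=tq^{k+1},\qquad b=\log_2N,\qquad L=tb. \tag{1}$$

Thus a column has $n$ junctions and the retina has $N$ cells.

A *stroke* is a path of $t$ segments from column 0 to column $t$. We regard it both as an image and as a set of junctions. Strokes correspond to words of length $t+k$, the junction in column $i$ consisting of letters $i+1,\dots,i+k$.

If $C$ is a set of junctions of a stroke, let $\lambda(C)$ be the number of letter positions that it fixes. Then $|C|\le\lambda(C)$, and a uniformly random stroke contains $C$ with probability $q^{-\lambda(C)}$. Call two columns *far* if their numbers differ by at least $k$. If $C$ has junctions in $h$ pairwise far columns, then $\lambda(C)\ge hk$.

### B. THE MACHINES

An *associator* with inputs $x_1,\dots,x_r$, where $r\ge1$, emits

$$g(w_1x_1+\cdots+w_rx_r), \tag{2}$$

where the $w_i$ are nonnegative reals and $g$ is a nondecreasing real function. Each associator has its own weights and its own $g$. AND and OR are special cases.

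A *monotone machine* is an acyclic network of associators fed by the retinal cells. Its number of *layers* is the greatest number of connections on a path, and connections may skip layers. As in [1], $N_C$ denotes the number of connections.

The machine *recognizes strokes* if a designated response associator has a larger value on every image that contains a stroke than on every image that contains none.

## III ORGANIZATIONS AND THEIR COSTS

### A. THREE ORGANIZATIONS

The following machines use only AND and OR. Signals that are identically zero are omitted.

*Organization III* works from left to right. A junction is reached if some segment entering it is present and starts at a reached junction. All of column 0 counts as reached. Each segment costs at most three connections, and the ORs of the last column are merged into the response.

*Organization II* divides the boxes into at most $\lceil\sqrt t\,\rceil$ blocks of at most $\lceil\sqrt t\,\rceil$ boxes each. The *table* of a block tells which junctions at its left end are joined to which at its right end. Running Organization III from each left junction produces all of the tables with at most $3nN$ connections. Organization III is then run on the tables, with each entry treated as a segment. This adds at most $3n^2\lceil\sqrt t\,\rceil$ connections.

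*Organization I* merges adjacent tables along a balanced binary tree, starting from single boxes. Each merge takes two layers and at most $3n^3$ connections. The ORs of the last merge are combined into the response.

| ORGANIZATION | LAYERS, AT MOST | $N_C$, AT MOST |
|---|---|---|
| I | $2\lceil\log_2t\rceil$ | $3tn^3$ |
| II | $4\lceil\sqrt t\,\rceil$ | $6nN$ |
| III | $2t$ | $3N$ |

### B. THE LOWER BOUND

**Theorem 1.** *Let $h$ be 2 or 3. Suppose that a monotone machine with at most $d$ layers recognizes strokes, and that*

$$t\ \ge\ 2k\,(24kdb)^{h-1}. \tag{3}$$

*Then*

$$N_C\ \ge\ n^h/L^{50k}. \tag{4}$$

*The bound remains true if the machine may also use maxima, minima, and arbitrary nondecreasing real functions of two inputs.*

In particular, the theorem applies to monotone Boolean circuits and to the monotone real circuits of Pudlák [11].

Let $N_C(d)$ be the least number of connections in a monotone machine of at most $d$ layers that recognizes strokes.

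**Corollary.** *Given $0<\varepsilon<1/4$, fix a sufficiently large $k$ and put $q=t^k$. For all sufficiently large $t$,*

$$
\begin{aligned}
N^{3-\varepsilon}\le N_C(d)&\le N^3 &&\text{if }\ 2\lceil\log_2t\rceil\le d\le t^{1/2-\varepsilon},\\
N^{2-\varepsilon}\le N_C(d)&\le N^2 &&\text{if }\ t^{1/2+\varepsilon}\le d\le t^{1-\varepsilon},\\
N\le N_C(d)&\le 3N &&\text{if }\ d\ge2t.
\end{aligned}\tag{5}
$$

*The first lower bound holds for every $d\le N^\delta$, where $\delta=(\tfrac12-\varepsilon)/(k^2+k+1)$.*

*Proof:* Here $n=t^{k^2}$ and $N=t^{k^2+k+1}$, and $L^{50k}\le t^{51k}$ for large $t$. Choose $k$ so that $hk^2-51k\ge(h-\varepsilon)(k^2+k+1)$ for $h=2,3$. For large $t$, Eq. (3) holds with $h=3$ when $d\le t^{1/2-\varepsilon}$, and with $h=2$ when $d\le t^{1-\varepsilon}$. This gives the first two lower bounds. The third holds because every segment lies on a stroke, so every cell must be connected. The upper bounds come from the table. Q.E.D.

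The proof of Theorem 1 begins by determining features for the machine itself. Each unit receives a short list of sets of junctions, and each set is the intersection of many strokes to which the unit responds. A machine with far fewer than $n^3$ connections cannot afford to involve three far columns at once in these features. It therefore cannot locate a break in a stroke by bisection, which requires both ends of an interval and its midpoint.

The framework comes from the lifting theorems of Garg, Göös, Kamath, and Sokolov [12] and of Lovett, Meka, Mertz, Pitassi, and Zhang [13]. The use of Janson's inequality for well-spread families follows Rossman [14]. Trade-offs are derived from pursuit games by lifting in [9, 10].

Two further devices give the linear-to-cubic gap. Neighboring junctions share all but one letter, which keeps the graph sparse. We also charge jointly for the features of a unit and of its two inputs, which yields the exponent 3.

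### C. ARBITRARY MONOTONE UNITS

Now let a unit compute any nondecreasing real function of any positive number of inputs. One such unit could recognize strokes alone, so we ask for $n$ distinct response units, one for each junction $y$ in column 0.

The network *locates strokes* if, for each $y$, response $y$ is larger on every image containing a stroke from $y$ than on every other image. One layer with $nN$ connections suffices. So does Organization III, run from right to left without merging its last ORs, with $3N$ connections.

**Theorem 2.** *A network of arbitrary monotone units that locates strokes in at most $d$ layers has*

$$N_C\ \ge\ \frac{nq^{\,j}}{25L^4},\qquad j=\min(k,\lceil t/d\rceil). \tag{6}$$

*If $d\le t$ and $\lceil t/d\rceil\le k$, then $3dnq^{\,j}$ connections suffice.*

Two choices of the parameters are of interest.

1. With $q=2$ and $t=dk$, a task solved by $3N$ connections needs $N^2/(100d^6b^{10})$ connections in $d$ layers. For polylogarithmic $d$, this is within a polylogarithmic factor of connecting every response to every cell.
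2. With $k=2$, a task solved by $3N$ connections in $t$ layers of such units needs $(N/t)^{4/3}/(25L^4)$ connections in $t-1$ layers. Removing a single layer thus costs a fixed power of $N$, for every $t$ up to a small power of $N$.

## IV CONCLUDING COMMENTS

For these patterns, no choice of features, nonnegative weights, or monotone activations lets a shallow machine approach the economy of a deep one. The rejected images in Appendix A have no connection between columns 0 and $t$ even if segments may be followed backward. Theorem 1 therefore applies to undirected connectedness as well.

The results have limits. The proofs depend on monotonicity and say nothing about negative weights or general parallel algorithms. The exponent $\delta$ is small, of order $\varepsilon^2$. Equation (5) leaves open the transitions near $\sqrt t$ and $t$. Finally, our graphs are far from planar, and the cost of tracing strokes on a planar retina remains to be determined.

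## APPENDIX A

## PROOF OF THE LOWER BOUND FOR ONE RESPONSE

### Part 1. Preliminaries

Suppose that Eq. (3) holds and Eq. (4) fails. Then $N_C<n^3$.

Replace each associator, maximum, or minimum with $r$ inputs by a balanced tree of at most $r$ nondecreasing units, each with at most two inputs. Each tree has height at most $3b$. Call the resulting units and the connected retinal cells *nodes*. There are $S\le2N_C$ nodes, and every path has at most $D=\lfloor3db\rfloor$ connections.

Put

$$m=hk,\qquad \kappa=L^5,\qquad W=L\kappa^m,\qquad \beta=4W^2\kappa^mn^{-h},\qquad \eta=e^{-\kappa/(64t^2)}.$$

Since $b\ge2$, Eq. (3) gives $t\ge96k^2$ and $L\ge192$. We shall need

$$S\beta<1,\qquad SWt\eta<2^{-m}. \tag{A-1}$$

The first inequality follows from $S\beta<8L^{2+15m-50k}\le8L^{-3}$. For the second, use $S\le N^3$, $2^m\le N^3$, $t\le N$, and $W\le L^{16b}$. These give

$$\ln(2^mSWt)\le7b+16b\ln L\le23bL<L^3b^2/64=\kappa/(64t^2).$$

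A *coloring* $\chi$ makes each junction red or blue. It defines an image $B_\chi$ as follows: repaint column 0 red and column $t$ blue, and keep the segments whose two ends then have the same color. This image contains no stroke.

We write $u(\chi)$ for the value of node $u$ on $B_\chi$, and $u(\pi)$ for its value on a stroke $\pi$. The symbol $\mu$ denotes uniform probability, on strokes or on colorings.

A *break* is an integer $s$ with $0\le s<t$. It prescribes red for columns $0,\dots,s$ and blue for the others. A coloring *follows $s$ on $C$* if it gives every junction of $C$ the prescribed color. Two breaks *agree on $C$* if they prescribe the same colors there.

### Part 2. Moving the Break

In this part $C$ is a set of columns. For a set of junctions, the same terms will refer to its columns.

The *gap* of $s$ in $C$ is the pair $(l,r)$, where $l$ is the largest member of $C\cup\{0\}$ not exceeding $s$, and $r$ is the smallest member of $C\cup\{t\}$ exceeding $s$. Put

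$$J=3k(D+1),\qquad a=k(J+2)^{h-2}.$$

Since $J+2\le8kD\le24kdb$, Eq. (3) gives $t\ge2(J+2)a$.

For $0\le j\le J$, call $s$ *$j$-safe for $C$* if its gap satisfies

$$r-l\ge(j+2)k,\qquad r\ge(j+2)a,\qquad t-l\ge(j+2)a. \tag{A-2}$$

Every break is $J$-safe for the empty set. Safety is preserved when $j$ is lowered or columns are deleted.

**Lemma 1.** *Let $s$ be $j$-safe for $C$, with $j\ge1$. Suppose that $C\cup\{v\}$ has no $h$ pairwise far columns. Then some break agrees with $s$ on $C$ and is $(j-1)$-safe for $C\cup\{v\}$.*

*Proof:* Unless $l<v<r$, keep $s$. Otherwise the breaks $l$ and $v$ both agree with $s$ on $C$, and their new gaps are $(l,v)$ and $(v,r)$. We show that one of these gaps will do.

*Case (a): $v$ is not far from some column of $C$.* Then $v-l<k$ or $r-v<k$. Take $(v,r)$ in the first event and $(l,v)$ in the second. Each left side in Eq. (A-2) decreases by less than $k\le a$.

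*Case (b): $v$ is far from every column of $C$.* Then $C$ has no two far columns, and $C$ is empty if $h=2$. Since $r-l\ge k$, the columns $l$ and $r$ do not both belong to $C$. Hence $l=0$ or $r=t$, and by symmetry we may assume that $r=t$.

- If $v<(j+1)a$, take $(v,t)$. Here $t-v\ge(j+1)a$, because $t\ge2(J+2)a$.
- If $v\ge(j+1)a$ and $v-l\ge(j+1)k$, take $(l,v)$.
- Otherwise $v\ge(j+1)a$ and $v-l<(j+1)k$. Then $l>0$, so $h=3$ and $v-l<a$. Hence $t-v>t-l-a\ge(j+1)a$, and we take $(v,t)$. Q.E.D.

### Part 3. Determining the Features of a Node

For a set $X$ of strokes and a set $C$ of junctions, let $X[C]$ consist of the strokes in $X$ that contain $C$.

A *record* for a node $u$ is a triple $(C,\theta,\mathcal F)$. Here $\theta$ is a real number, $\mathcal F$ is a set of strokes containing $C$, and

$$\lambda(C)<m,\qquad u(\pi)\ge\theta\ \text{ for all }\pi\in\mathcal F, \tag{A-3}$$

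$$\mu(\mathcal F)\ge2W^2n^{-h}, \tag{A-4}$$

$$\mu(\mathcal F[T])\le2\kappa^{-|T|}\mu(\mathcal F)\quad\text{whenever }T\cap C=\emptyset. \tag{A-5}$$

By Eq. (A-5), $C$ is exactly the set of junctions common to all strokes of $\mathcal F$.

**Lemma 2.** *Let $u$ be a node and $\mathcal A$ a set of strokes. There are at most $W$ records for $u$, all with $\mathcal F\subseteq\mathcal A$, having the following property. Apart from an exceptional set of probability at most $\beta$, every $\pi\in\mathcal A$ can be assigned one of these records with $C\subseteq\pi$ and $u(\pi)\le\theta$.*

*Proof:* Begin with $X=\mathcal A$, and repeat the following step while $\mu(X)>\beta$.

Choose $C$ to maximize $\kappa^{|C|}\mu(X[C])$. Comparison with the empty set gives

$$(\kappa/q)^m\le\beta<\mu(X)\le\kappa^{|C|}\mu(X[C])\le(\kappa/q)^{\lambda(C)}.$$

As $\beta<1$, we have $\kappa<q$, and therefore $\lambda(C)<m$. It follows that $\mu(X[C])\ge\kappa^{-m}\mu(X)$.

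Let $\theta$ be a median of $u$ on $X[C]$, and let $\mathcal F$ consist of the members of $X[C]$ with $u\ge\theta$. Then $\mu(\mathcal F)\ge\frac12\mu(X[C])\ge\frac12\kappa^{-m}\beta$, which is Eq. (A-4). For $T$ disjoint from $C$, the choice of $C$ gives

$$\mu(\mathcal F[T])\le\mu(X[C\cup T])\le\kappa^{-|T|}\mu(X[C]),$$

and Eq. (A-5) follows.

Assign this record to the members of $X[C]$ with $u\le\theta$, and remove them from $X$. They form at least the fraction $\frac12\kappa^{-m}$ of $X$.

A step is taken only while $\mu(X)>\beta\ge n^{-3}$, so there are at most $1+6\kappa^m\ln n\le W$ steps. The final $X$ is the exceptional set. Q.E.D.

**Lemma 3.** *Let $(C,\theta,\mathcal F)$ be a record, let $\mathcal G\subseteq\mathcal F$ satisfy $\mu(\mathcal G)\ge\mu(\mathcal F)/(2t)$, and let $s$ be a break. With probability at least $1-\eta$, a random coloring follows $s$ on $\pi\setminus C$ for some $\pi\in\mathcal G$.*

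*Proof:* We use Janson's inequality [15, Theorem 2.14] in the following form. Select elements of a finite set independently, and consider a family of nonempty subsets. Let $M$ be the expected number of members that are wholly selected. Let $V$ be the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are wholly selected. Then the probability that no member is wholly selected is at most $\exp(-M^2/(2V))$.

Select a junction when it has the color prescribed by $s$. The sets $\pi\setminus C$ are nonempty and of equal size. Draw $\pi,\pi'$ independently and uniformly from $\mathcal G$, and put $I=(\pi\cap\pi')\setminus C$. Then

$$V/M^2=\mathrm E\big[2^{|I|}\mathbf 1_{I\ne\emptyset}\big]\le2\,\mathrm E\big[2^{|I|}-1\big].$$

The last expectation counts the nonempty subsets $T$ of $\pi\setminus C$ that lie in $\pi'$. By Eq. (A-5), each does so with probability at most $4t\kappa^{-|T|}$. Thus

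$$V/M^2\le8t\big((1+1/\kappa)^{t+1}-1\big)\le32t^2/\kappa,$$

and Janson's bound is at most $\eta$. Q.E.D.

We now process the nodes in an order in which each node comes after its inputs, discarding some strokes and colorings at each. Let $\mathcal A_u$ and $\mathcal B_u$ be the strokes and colorings not discarded before node $u$.

At $u$, apply Lemma 2 to $\mathcal A_u$ and discard the exceptional strokes. For each resulting record $\rho=(C,\theta,\mathcal F)$ and each break $s$, define

$$Y(u,\rho,s)=\{\chi\in\mathcal B_u:\ u(\chi)<\theta,\ \chi\text{ follows }s\text{ on }C\}. \tag{A-6}$$

Discard the members of every such set whose probability is at most $\eta$. The sets in Eq. (A-6) and the records are not altered by this or by later discarding.

By Eq. (A-1), some stroke is never discarded, and the discarded colorings have total probability less than $2^{-m}$.

### Part 4. Descent to the Retina

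Call $(u,\rho,s)$ a *$j$-position* if $\rho=(C,\theta,\mathcal F)$ is one of the records of $u$, the break $s$ is $j$-safe for $C$, and $\mu(Y(u,\rho,s))>\eta$. The last condition holds whenever $Y(u,\rho,s)$ contains a coloring that was not discarded at $u$.

*The response has a $3kD$-position.* Let $u$ be the response. Take a stroke $\pi$ that is never discarded, and let $\rho=(C,\theta,\mathcal F)$ be its assigned record at $u$. Since $\lambda(C)<m$, the set $C$ has fewer than $3k$ columns, and no $h$ of them are pairwise far. Adding them one at a time by Lemma 1 gives a break $s$ that is $3kD$-safe for $C$.

A coloring follows $s$ on $C$ with probability at least $2^{-m}$, so some such coloring $\chi$ is never discarded. Because the machine recognizes strokes, $u(\chi)<u(\pi)\le\theta$. Hence $\chi\in Y(u,\rho,s)$, as required.

*If a unit has a $j$-position with $j\ge3k$, then one of its inputs has a $(j-3k)$-position.* Let the position be $(u,\rho,s)$, with $\rho=(C,\theta,\mathcal F)$. Let $u_1,u_2$ be the inputs of $u$, possibly equal.

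Every $\pi\in\mathcal F$ lies in $\mathcal A_u$, so it has an assigned record $\rho_i=(C_i,\theta_i,\mathcal F_i)$ at $u_i$. Call $\pi$ *crowded* if $\lambda(C\cup C_1\cup C_2)\ge m$. There are at most $W^2$ pairs of records, and each pair accounts for crowded strokes of probability at most $q^{-m}=n^{-h}$. By Eq. (A-4), at least half of $\mathcal F$ is not crowded.

We claim that some uncrowded $\pi\in\mathcal F$ has the following property:

> For every break $s'$ that agrees with $s$ on $C$, some $\chi\in Y(u,\rho,s)$ follows $s'$ on all of $\pi$.

Otherwise, since there are only $t$ breaks, a single $s'$ fails for all strokes of a family $\mathcal G\subseteq\mathcal F$ with $\mu(\mathcal G)\ge\mu(\mathcal F)/(2t)$. Each member of $Y(u,\rho,s)$ follows $s'$ on $C$, so it follows $s'$ on $\pi\setminus C$ for no $\pi\in\mathcal G$. Lemma 3 then gives $\mu(Y(u,\rho,s))\le\eta$, a contradiction.

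Fix such a $\pi$, and with it $\rho_1$ and $\rho_2$. The set $U=C\cup C_1\cup C_2$ has fewer than $3k$ columns, and no $h$ of them are pairwise far. Repeated use of Lemma 1 gives a break $s'$ that agrees with $s$ on $C$ and is $(j-3k)$-safe for $U$.

Choose $\chi\in Y(u,\rho,s)$ that follows $s'$ on $\pi$. Then $u(\chi)<\theta\le u(\pi)$. Since $u$ is a nondecreasing function of its inputs, one of them satisfies

$$u_i(\chi)<u_i(\pi)\le\theta_i.$$

The coloring $\chi$ follows $s'$ on $C_i\subseteq\pi$. It belongs to $\mathcal B_u$, so it was not discarded at or before $u_i$. Therefore $(u_i,\rho_i,s')$ is a $(j-3k)$-position.

*No retinal cell has a position.* Suppose that the cell $u$ of a segment $e$ has a position $(u,\rho,s)$, and take $\chi\in Y(u,\rho,s)$. Then $u(\chi)<u(\pi)$ for all $\pi\in\mathcal F$. Thus $e$ is absent from $B_\chi$ and present in every stroke of $\mathcal F$.

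By Eq. (A-5), both ends of $e$ lie in $C$. They have the colors prescribed by $s$, which repainting does not change. Since $e$ is absent, these colors differ. The gap of $s$ in $C$ therefore has $r-l=1$, contrary to Eq. (A-2).

Starting from the response, at most $D$ steps of descent lead to a position at a retinal cell. This contradiction proves Theorem 1. Q.E.D.

## APPENDIX B

## PROOF OF THE BOUNDS FOR ARBITRARY MONOTONE UNITS

### Part 1. Anchors

We may assume that $N_C\le n^2$, so that there are at most $n^2$ units.

In this appendix, color each junction outside column $t$ red independently with probability $p=1/(t+1)$, and color all remaining junctions blue. Let $B_\chi$ consist of the segments whose ends have the same color, with no repainting. Put $\eta=p^t/n^2$.

For each unit $u$, let $w_u$ be the least value for which $\Pr[u(\chi)\le w_u]\ge\eta$. Then

$$\Pr[u(\chi)<w_u]<\eta. \tag{B-1}$$

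Let $X_u$ be the set of strokes with $u(\pi)>w_u$. If one of these strokes is entirely blue, it is contained in $B_\chi$, and monotonicity gives $u(\chi)>w_u$.

A given stroke is entirely blue with probability $(1-p)^t>1/3$. If $X_u$ contains $\nu$ strokes of which no two share a junction, it follows that $\eta\le(2/3)^\nu$. Hence

$$\nu\le2\log_2(1/\eta)\le2(2b+tb)\le4L.$$

Take a maximal collection of such strokes, and call their junctions the *anchors* of $u$. Every stroke in $X_u$ passes through an anchor. If $u$ is the response for $y$, add $y$ as an anchor. Give each retinal cell one anchor, the right end of its segment. No unit or cell has more than $4L(t+1)+1\le5L^2$ anchors.

### Part 2. Counting Connections

Let $\pi$ be any stroke, starting at $y$. With probability $p^t$, all of its junctions except the last are red. By Eq. (B-1), some coloring $\chi$ of this kind has $u(\chi)\ge w_u$ at every unit.

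The image $B_\chi$ contains no stroke from $y$, so response $y$ is larger on $\pi$ than on $B_\chi$. By monotonicity we can follow connections backward, keeping $u(\pi)>u(\chi)$, until we reach a cell. This cell is the last segment of $\pi$, since no other segment of $\pi$ is missing from $B_\chi$.

Every unit on this route has $\pi\in X_u$, so we can choose one of its anchors on $\pi$. At the response we choose $y$, in column 0. The anchor of the cell is in column $t$. The route has at most $d$ connections, so one of them has chosen anchors at its two ends that are at least $\lceil t/d\rceil$ columns apart.

The whole network supplies at most $25L^4N_C$ such pairs of anchors. Every stroke contains one of these pairs, and a random stroke contains a given pair with probability at most $1/(nq^{\,j})$. Equation (6) follows.

### Part 3. The Upper Bound

Let $j=\lceil t/d\rceil\le k$. Divide the boxes into at most $d$ blocks of at most $j$ boxes, and work from right to left. For each junction at the left end of a block, use one unit to tell whether the image joins that junction to column $t$.

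This is a monotone function of at most $q+\cdots+q^j\le2q^j$ cells in the block and at most $q^j$ units of the next block. The total number of connections is at most $3dnq^{\,j}$. Q.E.D.
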